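\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\orc}{\mathrm{orc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{tool}{Lemma}
\renewcommand{\thetool}{\Alph{tool}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

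\title{Alternating Estimation without Resampling for Structured Multi-Response Models with Arbitrary Noise or Arbitrary Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study procedures that alternate between estimating the structured coefficient vector and the noise covariance of a linear model with $m$ responses. Chen and Banerjee showed that such a procedure reaches the error of an oracle that knows the covariance. They assume a sub-Gaussian design, Gaussian noise, and a fresh sample in every step, of size at least $m$ times the squared condition number of the covariance. We remove the resampling and the condition number, and show that either distributional assumption can be dropped. For sub-Gaussian designs and any norm, a sequence of convex programs reaches the oracle rate under arbitrary noise independent of the design. For Gaussian noise and structures such as sparsity or low rank, alternating minimization reaches the oracle rate for every fixed design and from every starting point. For $s$-sparse vectors in $\R^p$, both results use a single sample of size $O(m+s\log p)$.
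\end{abstract}

\section{Introduction}

Regression problems in genomics, climate science and econometrics often record several responses per observation. When their errors are correlated, weighting by the inverse noise covariance can greatly reduce the estimation error \cite{zellner}. We consider the model
\begin{equation}\label{eq:model}
y_i=X_i\theta^*+\eta_i,\qquad i=1,\dots,n,
\end{equation}
where $y_i\in\R^m$, $X_i\in\R^{m\times p}$, and $\theta^*\in\R^p$ is structured. Classically the $\eta_i$ are i.i.d.\ $\mathcal N(0,\Sigma_*)$ with $\Sigma_*$ unknown, and one estimates $\theta^*$ and $\Sigma_*$ in turn. The likelihood can have several modes \cite{dr}, so the outcome may depend on the starting point.

Jain and Tewari \cite{jt} gave finite-sample guarantees for alternating minimization (AltMin) with unstructured or sparse $\theta^*$. Chen and Banerjee \cite{cb17} treated structure described by any norm. Their alternating estimation (AltEst) procedure updates $\theta$ by the generalized Dantzig selector (GDS) of \cite{gds}. Up to constants that depend on the design, their main result \cite[Theorem 3]{cb17} gives linear convergence to the oracle error
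\begin{equation}\label{eq:old}
\frac{\Psi\,w(\cB)}{\sqrt{n\tr\Sigma_*^{-1}}},
\qquad\text{provided}\qquad
n\gtrsim w^2(\cA)+m\cond(\Sigma_*)^2+\frac{\Psi^2w^2(\cB)}{\lambda_{\min}(\Sigma_*)\tr\Sigma_*^{-1}}
\end{equation}
and one further lower bound on $n$ holds. The geometric quantities $\Psi$, $w(\cA)$ and $w(\cB)$ are recalled in Section~\ref{sec:analysis}. The theorem needs $2T$ independent samples of this size for $T$ iterations, and its tuning parameter depends on $\Sigma_*$. The condition number is a serious restriction, because weighting gains much only when $\Sigma_*$ is ill-conditioned. For example, if all variances are $1$ and all correlations are $1/2$, then \eqref{eq:old} asks for $n\gtrsim m^3$.

Chen and Banerjee later removed resampling for constrained AltMin with sub-Gaussian design and noise \cite{cb18}. They obtain the oracle rate from a good starting point, and a weaker bound from an arbitrary one. The sample size they need for the oracle rate still depends on the condition number and is superlinear in $m$. Lv, Cui and Liu \cite{lcl} removed resampling for alternating gradient descent in a related model with Gaussian design and noise. Their initialization requires $n\gtrsim m^2$, with constants depending on the spectrum of $\Sigma_*$. Other related work treats low-rank multitask regression \cite{hb} and sparse precision matrices \cite{tcm}.

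In this paper all iterations use one sample, $\Sigma_*$ is unstructured, and no condition number appears. There are two main results.

\emph{Arbitrary noise (Theorems~\ref{thm:main} and~\ref{thm:plain}).} We keep the designs and general norms of \cite{cb17}, and assume only that the noise is independent of the design. It may be deterministic, heavy-tailed, or dependent across observations. We obtain \eqref{eq:old} with $m$ in place of $m\cond(\Sigma_*)^2$, and with the realized matrix $S=\frac1n\sum_i\eta_i\eta_i^\top$ in place of $\Sigma_*$. The tuning requires no knowledge of the noise. If $S$ is singular, the iterates converge to $\theta^*$ exactly.

\emph{Arbitrary design (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:alg}).} We keep Gaussian noise and assume nothing about the design. For sparse, group-sparse or low-rank structure of complexity $d$, AltMin reaches the oracle prediction error $\sqrt{d/n}$ from every starting point once $n\gtrsim m+d$. This covers response-specific coefficients, which the design condition of \cite{cb17} excludes.

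Both results rest on one deterministic reduction (Lemma~\ref{lem:reduce}). Without resampling, the weight matrix depends on the data and ranges over a set of dimension about $m^2$. We show that it suffices to control low-rank perturbations of $S^{-1}$. The cost of reusing the data is then proportional to the current error, so it affects the speed of convergence but not the limiting rate.

Section~\ref{sec:alg} describes the procedures and Section~\ref{sec:analysis} states the guarantees. The supplement contains the proofs.

\section{Alternating Estimation on a Single Dataset}\label{sec:alg}

Given the iterate $\theta_t$, every procedure below computes
\[
\hat\Sigma(\theta_t)=\frac1n\sum_{i=1}^n(y_i-X_i\theta_t)(y_i-X_i\theta_t)^\top,\qquad W_t=\hat\Sigma(\theta_t)^{-1}.
\]
If $\hat\Sigma(\theta_t)$ is singular, the procedure stops and all later iterates equal $\theta_t$. For a constraint set $\Theta\ni\theta^*$, which need not be convex, the AltMin update is
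\begin{equation}\label{eq:altmin}
\theta_{t+1}\in\argmin_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\|W_t^{1/2}(y_i-X_i\theta)\|_2^2 .
\end{equation}
Except in Theorem~\ref{thm:fixed}(b), any point of $\Theta$ whose objective value is at most that of $\theta^*$ may replace the minimizer.

Now let $\|\cdot\|$ be a norm with dual norm $\|\cdot\|_*$, and put $G_t(\theta)=\frac1n\sum_iX_i^\top W_t(X_i\theta-y_i)$. The GDS update of \cite{cb17} is
\begin{equation}\label{eq:gds}
\theta_{t+1}\in\argmin_\theta\ \|\theta\|\quad\text{s.t.}\quad\|G_t(\theta)\|_*\le\gamma_t' .
\end{equation}
Our best sample size is obtained with the following variant, which is also a convex program:
\begin{equation}\label{eq:relaxed}
\min_{\theta,z}\ \|\theta\|\quad\text{s.t.}\quad\|G_t(\theta)-z\|_*\le\gamma_t,\quad\|z\|_2\le\beta_t,\quad\|\theta-\theta_t\|_2\le r_t .
\end{equation}
The slack $z$ absorbs the dependence of $W_t$ on the data. The last constraint keeps the iterates in place once they are accurate, so no stopping rule is needed. We set
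\begin{equation}\label{eq:tuning}
r_t=2^{1-t}\sqrt{\frac{\lambda_{\min}(\hat\Sigma(\theta_0))}{\mu_{\min}}},\qquad
\gamma_t=C_1L\,w(\cB)\sqrt{\frac{\tr W_t}{n}},\qquad
\beta_t=\frac{\mu_{\min}\,r_t\tr W_t}{16}.
\end{equation}
Here $L$ and $\mu_{\min}$ are the design constants of Definition~\ref{def:design}, and $C_1$ is the absolute constant of Lemma~\ref{lem:design}. Nothing in \eqref{eq:tuning} requires knowledge of $\theta^*$ or of the noise. Tuning without the noise level is in the spirit of the square-root Lasso \cite{bcw}, and halving radii is a standard device of restarted optimization methods \cite{jn}.

\begin{algorithm}[h]
\caption{Alternating Estimation without Resampling}\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\theta_0=0$, or from any $\theta_0$ with $\|\theta_0\|\le\|\theta^*\|$
\FOR{$t=0$ to $T-1$}
\STATE Compute $W_t$ and the parameters \eqref{eq:tuning}
\STATE Let $\theta_{t+1}$ solve \eqref{eq:relaxed}; if the program is infeasible, set $\theta_{t+1}=\theta_t$
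\ENDFOR
\RETURN $\theta_T$
\end{algorithmic}
\end{algorithm}

\section{Statistical Guarantees without Resampling}\label{sec:analysis}

We first control the coefficient step for all weight matrices at once. We then locate the weight matrix produced by the covariance step, and finally combine the two. The letters $C,c$ denote positive absolute constants that may change between occurrences, while numbered constants are fixed. The confidence parameter is $u\ge1$.

The Gaussian width of a set is $w(\cT)=\E\sup_{v\in\cT}\ip gv$, with $g$ standard Gaussian. Matrices carry the trace inner product. The \emph{normalization} of a set consists of its nonzero elements rescaled to unit Euclidean length. We write $\|Y\|_{\psi_2}=\inf\{s>0:\E e^{Y^2/s^2}\le2\}$.

\begin{definition}[Sub-Gaussian Design, as in \cite{cb17}]\label{def:design}
The $X_i$ are i.i.d.\ copies of a centered matrix $X$ such that, for all unit vectors $x\in\R^m$ and $v\in\R^p$,
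\[
0<\mu_{\min}\le\E(x^\top Xv)^2\le\mu_{\max},\qquad
\|x^\top Xv\|_{\psi_2}\le\kappa\big(\E(x^\top Xv)^2\big)^{1/2}.
\]
Put $L=\kappa\sqrt{\mu_{\max}}$ and $K=L/\sqrt{\mu_{\min}}$, so that $K\ge\kappa\ge1$.
\end{definition}

The rows of $X$ may be dependent.

\begin{definition}[Geometric Measures]
The set $\cA$ is the normalization of $\Theta-\theta^*$. For the updates \eqref{eq:gds} and \eqref{eq:relaxed}, we assume $\theta^*\ne0$ and take $\Theta=\{\theta:\|\theta\|\le\|\theta^*\|\}$. In that case $\cB$ is the unit ball of $\|\cdot\|$ and $\Psi=\sup_{v\in\cA}\|v\|$.
\end{definition}

Let $\X(v)$ and $N$ be the $n\times m$ matrices with rows $(X_iv)^\top/\sqrt n$ and $\eta_i^\top/\sqrt n$. Then $S=N^\top N$, and
\[
\hat\Sigma(\theta)=(N+D)^\top(N+D)\quad\text{for }D=\X(\theta^*-\theta),\qquad
\Big\langle\frac1n\sum_iX_i^\top W\eta_i,\,v\Big\rangle=\ip{\X(v)W}{N}
\]
for symmetric $W$. If $S\succ0$, put
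\[
\xi=(\tr S^{-1})^{-1/2},\qquad \nu(S)=\lambda_{\min}(S)\tr S^{-1}.
\]
If $S$ is singular, put $\xi=0$ and $\nu(S)=\dim\ker S$. In both cases $1\le\nu(S)\le m$.

\begin{definition}[Mismatch and Near Orthogonality]
Let $\cW=\{W\succ0:W^{1/2}SW^{1/2}\prec2I\}$. The mismatch of $W\in\cW$ is
\[
\tau(W)=\|I-W^{1/2}SW^{1/2}\|_F .
\]
A matrix $D\in\R^{n\times m}$ is nearly orthogonal to $N$ if $|\ip{Dx}{Nx}|\le\frac14\|Dx\|_2\|Nx\|_2$ for all $x\in\R^m$.
\end{definition}

\subsection{Estimation of the Coefficient Vector with Data-Dependent Weights}\label{sec:coef}

For $0\le k\le m$, let
\[
\cL_k=\{sI+E:\ s\in\R,\ E\in\R^{m\times m},\ \operatorname{rank}E\le k\}.
\]
This family has $1+2km$ parameters. The first lemma is deterministic, and extends a bound from these families to every weight in $\cW$.

\begin{lemma}\label{lem:reduce}
Let $S\succ0$, $G\in\R^{n\times m}$ and $a,b\ge0$, and let $Q$ be a matrix with $m$ columns. Suppose that
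\[
|\ip{GBS^{-1}}{N}|\le(a+b\sqrt k)\,\|QBS^{-1/2}\|_F\qquad\text{for all }0\le k\le m,\ B\in\cL_k .
\]
Then $|\ip{GW}{N}|\le5\,(a+b\,\tau(W))\,\|QW^{1/2}\|_F$ for all $W\in\cW$.
\end{lemma}

The conclusion is measured in the norm defined by $W$ itself, however small $W$ is in some directions. This is what keeps condition numbers out of the analysis.

\begin{lemma}\label{lem:design}
Let the design be sub-Gaussian, let $N$ be fixed, and let $n\ge C_0K^4(m+w^2(\cA)+u^2)$. With probability at least $1-e^{-u^2}$, the following hold.
\begin{enumerate}
\item[(a)] For every $v\in\cA$, the matrix $\X(v)$ is nearly orthogonal to $N$, and
\[
\tfrac12\mu_{\min}I\preceq\X(v)^\top\X(v)\preceq\tfrac32\mu_{\max}I .
\]
\item[(b)] For $\cK\in\{\cA,\cB\}$, every $v\in\cK$ and every $W\in\cW$,
\[
|\ip{\X(v)W}{N}|\le C_1L\sqrt{\frac{\tr W}{n}}\,\Big[w(\cK)+\big(u+\sqrt m\,\tau(W)\big)\|v\|_2\Big].
\]
\end{enumerate}
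\end{lemma}

\noindent\textbf{Remark:} Part (a) gives a restricted eigenvalue condition for all weights simultaneously:
\begin{equation}\label{eq:re}
\|\X(v)W^{1/2}\|_F^2\ge\tfrac12\mu_{\min}\tr W\qquad(v\in\cA,\ W\succeq0).
\end{equation}
In part (b), the mismatch multiplies $\|v\|_2$ and not $\|v\|$. This is why the slack in \eqref{eq:relaxed} is Euclidean.

\subsection{Estimation of the Noise Covariance}\label{sec:cov}

We compare $\hat\Sigma(\theta)$ with the realized matrix $S$, so no concentration of the noise is needed.

\begin{lemma}\label{lem:cov}
Let $D$ be nearly orthogonal to $N$, and let $\hat\Sigma=(N+D)^\top(N+D)$. Then
\[
\tfrac34(S+D^\top D)\preceq\hat\Sigma\preceq\tfrac54(S+D^\top D).
\]
If $W=\hat\Sigma^{-1}$ exists, then $W\in\cW$ and $\tau(W)\le3\|DW^{1/2}\|_F$.
\end{lemma}

\begin{corollary}\label{cor:cov}
On the event of Lemma~\ref{lem:design}, let $\theta\in\Theta$ and $e=\|\theta-\theta^*\|_2$. Then
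\[
\tfrac34S+\tfrac38\mu_{\min}e^2I\preceq\hat\Sigma(\theta)\preceq2(S+\mu_{\max}e^2I).
\]
In particular, $\hat\Sigma(\theta)$ can be singular only if $\theta=\theta^*$. If $W=\hat\Sigma(\theta)^{-1}$ exists, then $W\in\cW$ and
\[
\tau(W)\le4Le\sqrt{\tr W},\qquad \tfrac{\sqrt3}{2}\,\xi\le(\tr W)^{-1/2}\le\sqrt2\,(\xi+Le).
\]
\end{corollary}

\subsection{Error Bound for Alternating Estimation with Arbitrary Noise}\label{sec:main}

The limiting error is described by
\[
\zeta=\frac{46C_1L}{\mu_{\min}}\cdot\frac{\Psi w(\cB)+u}{\sqrt n},\qquad
e_*=\inf\Big\{r>0:\ r^2\tr\big[(S+\mu_{\max}r^2I)^{-1}\big]\ge\zeta^2\Big\},
\]
with $\inf\emptyset=\infty$. Up to constants and the term $u$, the product $\zeta\xi$ is the oracle error \eqref{eq:old} with $S$ in place of $\Sigma_*$.

\begin{theorem}\label{thm:main}
Let the design be sub-Gaussian, and let $(\eta_1,\dots,\eta_n)$ be arbitrary and independent of the design. Suppose that
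\begin{equation}\label{eq:n}
n\ge CK^4\big(m+w^2(\cA)+u^2\big).
\end{equation}
With probability at least $1-e^{-u^2}$, for every $\theta_0$ with $\|\theta_0\|\le\|\theta^*\|$ and every $T$, Algorithm~\ref{alg} satisfies
\[
\|\theta_T-\theta^*\|_2\le\max\{2^{-T}r_0,\ 3e_*\}.
\]
Whenever also $n\ge CK^4\Psi^2w^2(\cB)/\nu(S)$, this gives
\begin{equation}\label{eq:oracle}
\|\theta_T-\theta^*\|_2\le\max\{2^{-T}r_0,\ 5\zeta\xi\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:pop}
In the setting of Theorem~\ref{thm:main}, let $\Sigma_*\succ0$ and $e_\orc=\zeta/\sqrt{\tr\Sigma_*^{-1}}$.
\begin{enumerate}
\item[(a)] Suppose the $\eta_i$ are i.i.d.\ $\mathcal N(0,\Sigma_*)$ and $n\ge CK^4\Psi^2w^2(\cB)/\nu(\Sigma_*)$. Then, with probability at least $1-2e^{-u^2}$, we have $\|\theta_T-\theta^*\|_2\le\max\{2^{-T}r_0,\,8e_\orc\}$ for all $T$.
\item[(b)] Suppose only that $\E S\preceq\Sigma_*$ and $n\ge CK^4\Psi^2w^2(\cB)$. For $\alpha\in(0,1)$, the same bound holds with $5/\sqrt\alpha$ in place of $8$, with probability at least $1-e^{-u^2}-\alpha$.
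\end{enumerate}
\end{corollary}

\noindent\textbf{Remark:} Part (a) is the setting of \cite[Theorem 3]{cb17}. For fixed design constants it gives the same error up to a constant factor. It uses one sample in place of $2T$, and needs $m$ in place of $m\cond(\Sigma_*)^2$. Corollary~\ref{cor:cov} gives $r_0\le3\sqrt{\lambda_{\min}(S)/\mu_{\min}}+3K\|\theta_0-\theta^*\|_2$, so logarithmically many iterations suffice.

For $s$-sparse $\theta^*$ and the $\ell_1$ norm, we have $\Psi\lesssim\sqrt s$, $w(\cB)\lesssim\sqrt{\log p}$ and $w^2(\cA)\lesssim s\log p$ (see \cite{cb17}). Hence $n\gtrsim m+s\log p$ gives a limiting error of order
\[
\sqrt{\frac{s\log p}{n\tr S^{-1}}}
\]
for every noise matrix. The limit is zero when $S$ is singular.

The same lemmas apply to the two unmodified updates.

\begin{theorem}\label{thm:plain}
Let the design and noise be as in Theorem~\ref{thm:main}, and assume \eqref{eq:n}. Each of the following holds with probability at least $1-e^{-u^2}$, for all $\theta_0\in\Theta$ and all $T$.
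\begin{enumerate}
\item[(a)] For any fixed set $\Theta\ni\theta^*$, the AltMin iterates \eqref{eq:altmin} satisfy
\[
\|\theta_T-\theta^*\|_2\le\varrho^T\|\theta_0-\theta^*\|_2+\frac{12C_1L}{\mu_{\min}}\cdot\frac{w(\cA)+u}{\sqrt n}\,\xi,
\]
where $\varrho=16C_1K^2(\sqrt m+w(\cA)+u)/\sqrt n\le\frac12$.
\item[(b)] Let $\rho=\sup_{v\in\cB}\|v\|_2$ and $\bar w=w(\cB)+\rho u$, and suppose also that $n\ge CK^4\Psi^2(\rho^2m+\bar w^2)$. Run the GDS update \eqref{eq:gds} with
\[
\gamma_t'=C_1L\sqrt{\tr W_t/n}\,\big(2\bar w+4\rho Lr_t\sqrt{m\tr W_t}\big).
\]
Then $\|\theta_T-\theta^*\|_2\le2^{-T}r_0+\bar e$, where $\bar e=48C_1L\Psi\bar w\,\xi/(\mu_{\min}\sqrt n)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} Part (a) concerns the algorithm of \cite{cb18}. It gives the oracle rate from any start and under any noise, with $n\gtrsim m+w^2(\cA)$. Part (b) removes resampling and the condition number for the original GDS update. In the sparse case it needs $n\gtrsim s(m+\log p)$. We do not know whether the factor $s$ in front of $m$ can be avoided without the slack.

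\subsection{Error Bound for Alternating Minimization with Arbitrary Design}\label{sec:fixed}

Models with response-specific coefficients correspond to block-diagonal $X_i$. They violate Definition~\ref{def:design}: if $x$ selects one response and $v$ is supported on the coefficients of another, then $x^\top Xv=0$. We now let $X_1,\dots,X_n$ be arbitrary fixed matrices, and let the $\eta_i$ be i.i.d.\ $\mathcal N(0,\Sigma_*)$ with $\Sigma_*\succ0$. Since $\theta^*$ need not be identifiable, we use the prediction error
\[
\|v\|_X=\|\X(v)\Sigma_*^{-1/2}\|_F=\Big(\frac1n\sum_{i=1}^n\|\Sigma_*^{-1/2}X_iv\|_2^2\Big)^{1/2}.
\]
Let $\cC_k$ be the normalization of $\{\X(\theta-\theta^*)\Sigma_*^{-1/2}B:\theta\in\Theta,\ B\in\cL_k\}$. With the convention $w(\emptyset)=0$, put
\[
w_0=w(\cC_0),\qquad w_1=\max_{1\le k\le m}\frac{w(\cC_k)}{\sqrt k},\qquad
a_0=\frac{w_0+u}{\sqrt n},\qquad\delta=\frac{\sqrt m+w_1+u}{\sqrt n}.
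\]
The oracle $\theta_\orc$ solves \eqref{eq:altmin} with weight $\Sigma_*^{-1}$. The standard Gaussian width bound on its error is $Ca_0$.

\begin{theorem}\label{thm:fixed}
Let the design and the set $\Theta\ni\theta^*$ be arbitrary, and let $n\ge C(m+w_1^2+u^2)$. With probability at least $1-e^{-u^2}$, the following hold for the AltMin iterates from every $\theta_0\in\Theta$, with
\[
t_0=\big\lceil4m\log\big(1+4\|\theta_0-\theta^*\|_X^2/m\big)\big\rceil .
\]
\begin{enumerate}
\item[(a)] For all $T\ge t_0$, we have $\|\theta_T-\theta^*\|_X\le Ca_0+2^{1-(T-t_0)}$.
\item[(b)] Suppose $\Theta$ is convex, and the iterates and $\theta_\orc$ are exact minimizers. For all $T\ge t_0+1+\log_2n$, we have $\|\theta_T-\theta_\orc\|_X\le C\sqrt\delta\,a_0$. If $\Theta$ is a subspace, the bound improves to $C\delta a_0$.
\end{enumerate}
\end{theorem}

For common structures, $w_0$ and $w_1$ can be bounded without reference to the design or to $\Sigma_*$. Say that $\Theta$ has \emph{complexity at most $d$} if it is covered by the images of $J$ polynomial maps $\R^q\to\R^p$ of degree at most two, where $q\ge1$ and $q+\log J\le d$. For example:
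\begin{itemize}
\item $s$-sparse vectors have $d=2s\log(ep/s)$;
\item vectors supported on $s$ out of $M$ possibly overlapping groups of size $g$ have $d=sg+s\log(eM/s)$;
\item $p_1\times p_2$ matrices of rank at most $r$ have $d=r(p_1+p_2)$.
\end{itemize}
Complexities add under sums of structures, such as sparse plus low rank.

\begin{corollary}\label{cor:alg}
If $\Theta$ has complexity at most $d$, then $w_0\le C\sqrt d$ and $w_1\le C\sqrt{m+d}$. Hence, for every design and every $\Sigma_*\succ0$, the condition $n\ge C(m+d+u^2)$ implies that, with probability at least $1-e^{-u^2}$,
\[
\|\theta_T-\theta^*\|_X\le C\,\frac{\sqrt d+u}{\sqrt n}\qquad\text{for all }\theta_0\in\Theta\text{ and }T\ge t_0+\log_2n .
\]
\end{corollary}

For a guarantee valid over all designs, the order $m+d$ cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\max\{m,d\}\le n\le m+d-2$ and $\Theta=\R^d$. There is a design such that every estimator $\hat\theta$ satisfies $\sup_{\theta^*,\Sigma_*}\mathbb P(\|\hat\theta-\theta^*\|_X>R)=1$ for every $R<\infty$.
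\end{proposition}

\noindent\textbf{Remark:} When $\delta\to0$, Theorem~\ref{thm:fixed}(b) says that the distance to the oracle estimator is of smaller order than the oracle bound. Theorem~\ref{thm:fixed} counts iterations, not running time. The update \eqref{eq:altmin} is a convex program when $\Theta$ is convex, but it can be computationally hard for sparse vectors under an arbitrary design, even if $\Sigma_*$ is known. None of our results covers the regime $m>cn$.

\newpage
\appendix
\noindent{\LARGE\textbf{Supplementary Material}}

\section{Preliminaries}

We use the following published results.

\begin{enumerate}
\item[(F1)] \emph{Generic chaining and majorizing measures} \cite[Sections 8.5--8.6]{hdp}. For a bounded Euclidean set $\cT$, we have $\gamma_2(\cT,\|\cdot\|_2)\le Cw(\cT)$. If a centered process satisfies $\|Y_s-Y_{s'}\|_{\psi_2}\le\|s-s'\|_2$ on $\cT$, then $\sup_{s,s'}|Y_s-Y_{s'}|\le C(w(\cT)+x\operatorname{diam}\cT)$ with probability at least $1-2e^{-x^2}$.
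\item[(F2)] \emph{Quadratic processes} \cite[Theorem D]{mpt}. Let $\mathcal H$ be a class of functions with $\E h^2=1$ and $\|h\|_{\psi_2}\le K$. If $CK\gamma_2(\mathcal H,\psi_2)\le\sqrt n$, then $\sup_{h}|\frac1n\sum_ih^2(X_i)-1|\le\frac12$ with probability at least $1-e^{-cn/K^4}$.
\item[(F3)] \emph{Gaussian matrices} \cite[Theorem 5.32, Corollary 5.35]{v12}. A standard Gaussian $Z\in\R^{n\times m}$ with $n\ge m$ has $\E s_{\min}(Z)\ge\sqrt n-\sqrt m$ and $\E s_{\max}(Z)\le\sqrt n+\sqrt m$. With probability at least $1-2e^{-x^2/2}$, all its singular values lie within $\sqrt m+x$ of $\sqrt n$.
\item[(F4)] \emph{Sign patterns} \cite[Theorem 3]{warren}. Any $l\ge q$ real polynomials of degree at most $\Delta$ in $q$ variables realize at most $(4e\Delta l/q)^q$ strict sign patterns.
\end{enumerate}

We also use Gaussian concentration, Dudley's entropy integral and the Sudakov--Fernique inequality \cite{hdp}. The last gives $w(\cM Q)\le\|Q\|_\op\,w(\cM)$ for a set of matrices $\cM$ and a fixed matrix $Q$.

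The next lemma is known. The argument for a single map appears in \cite[Lemma A.1]{pw}, and related covering bounds are in \cite{zk}. We include the short proof.

\begin{tool}\label{tool:poly}
If $\cM$ is contained in the normalization of the union of the images of $J$ polynomial maps on $\R^q$ of degree at most four, then $w(\cM)\le C\sqrt{q+\log J}$.
\end{tool}

\begin{proof}
Take $M\ge2$ points in one normalized image that are $\varepsilon$-separated, with $\varepsilon\le2$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, some choice of $l=\max\{q,\lceil2\pi\varepsilon^{-1}\log M\rceil\}$ hyperplanes gives the points distinct strict sign patterns. By (F4), $M\le(16el/q)^q$.

Thus $h=(\log M)/q$ satisfies $h\le\log(16e(1+2\pi h/\varepsilon))$, which implies $h\le C\log(4/\varepsilon)$. The $\varepsilon$-entropy of $\cM$ is therefore at most $\log J+Cq\log(4/\varepsilon)$. Dudley's integral gives the claim.
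\end{proof}

The next bound is a version of the sub-Gaussian Chevet inequality \cite[Section 8.7]{hdp}.

\begin{tool}\label{tool:chevet}
Let the design be sub-Gaussian. Let $\cT\subset\R^p$ lie in the centered Euclidean ball of radius $R$, and let $\cM\subset\R^{n\times m}$ lie in the unit Frobenius ball. For $x\ge1$, with probability at least $1-e^{-x^2}$,
\[
\sup_{v\in\cT,\,M\in\cM}|\ip{\X(v)}{M}|\le\frac{CL}{\sqrt n}\big[w(\cT)+R\,(w(\cM)+x)\big].
\]
\end{tool}

\begin{proof}
Write $M_i^\top$ for the rows of $M$. Then $\ip{\X(v)}M=n^{-1/2}\sum_iM_i^\top X_iv$ is a sum of independent centered variables, so its $\psi_2$-norm is at most $CL\|v\|_2\|M\|_F/\sqrt n$. By bilinearity, the increments have $\psi_2$-norm at most $CLn^{-1/2}(\|v-v'\|_2+R\|M-M'\|_F)$. Apply (F1) on $\cT\times R\cM$, which has width $w(\cT)+Rw(\cM)$ and diameter at most $3R$. Bound the value at one base point by its sub-Gaussian tail.
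\end{proof}

For a standard Gaussian $Z\in\R^{n\times m}$ with $n\ge m$, the factor $U$ in $Z=U(Z^\top Z)^{1/2}$ is uniformly distributed on the matrices with orthonormal columns. It is independent of $Z^\top Z$. The following comparison is standard.

\begin{tool}\label{tool:haar}
Let $n\ge4m$, and let $\cM=-\cM$ lie in the Frobenius ball of radius $R$. With probability at least $1-e^{-x^2}$,
\[
\sup_{M\in\cM}|\ip MU|\le\frac{2}{\sqrt n}\big(w(\cM)+\sqrt2Rx\big).
\]
\end{tool}

\begin{proof}
By rotation invariance and (F3), $\E[Z\mid U]=\sigma U$ for a scalar $\sigma\ge\sqrt n-\sqrt m\ge\sqrt n/2$. The function $\phi(Y)=\sup_{M}\ip MY$ is convex, positively homogeneous and $R$-Lipschitz. For $\lambda>0$, Jensen's inequality and Gaussian concentration give
\[
\E e^{\lambda\sigma\phi(U)}\le\E e^{\lambda\phi(Z)}\le e^{\lambda w(\cM)+\lambda^2R^2/2}.
\]
Chernoff's bound completes the proof.
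\end{proof}

\section{Proofs for Section~\ref{sec:coef}}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Put $\ell(B)=\ip{GS^{-1/2}BS^{-1/2}}{N}$ and $\tilde Q=QS^{-1/2}$. The family $\cL_k$ is invariant under similarity. Applying the hypothesis to $S^{-1/2}BS^{1/2}$ therefore gives
\begin{equation}\label{eq:ell}
|\ell(B)|\le(a+b\sqrt k)\|\tilde QB\|_F\qquad(B\in\cL_k).
\end{equation}
Let $V=S^{1/2}WS^{1/2}$, which has the same eigenvalues as $W^{1/2}SW^{1/2}$. Then $0\prec V\prec2I$, and
\[
\ell(V)=\ip{GW}N,\qquad \tau:=\|I-V\|_F=\tau(W),\qquad h:=\|\tilde QV^{1/2}\|_F=\|QW^{1/2}\|_F .
\]
If $\tau=0$, the claim is the case $k=0$ of \eqref{eq:ell}. Assume $\tau>0$.

Let $\Pi$ be the spectral projector of $V$ for the eigenvalues that are at least $\frac12$. Then $\operatorname{rank}(I-\Pi)\le4\tau^2$ and $\Pi\preceq2V$. By \eqref{eq:ell},
\begin{equation}\label{eq:head}
|\ell(\Pi)|\le\sqrt2\,(a+2b\tau)\,h .
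\end{equation}

Write $V-\Pi=V^{1/2}F$ with $F=f(V)$, where $f(\lambda)=\sqrt\lambda$ for $\lambda<\frac12$ and $f(\lambda)=(\lambda-1)/\sqrt\lambda$ for $\lambda\ge\frac12$. On $(0,2)$ we have $|f(\lambda)|\le\min\{1,\sqrt2\,|1-\lambda|\}$. Hence $\|F\|_\op\le1$ and $\|F\|_F^2\le2\tau^2$.

Let $k=\lceil\tau^2\rceil$, so that $1\le k\le m$. Then $\|F\|_\op^2\le2\tau^2/k$. For $k=1$ this follows from the Frobenius bound, and for $k\ge2$ it follows from $\tau^2>k-1\ge k/2$.

As in the block decompositions of compressed sensing \cite{crt,rfp}, order an orthonormal eigenbasis of $V$ by decreasing $|f|$ and split it into consecutive blocks of size $k$. The last block may be smaller. Let $\Pi_j$ project onto block $j$, and put $F_j=F\Pi_j$. For $j\ge2$ we have $\|F_j\|_\op^2\le\|F_{j-1}\|_F^2/k$, so
\[
\sum_j\|F_j\|_\op^2\le\|F\|_\op^2+\|F\|_F^2/k\le4\tau^2/k .
\]
Each $V^{1/2}F_j$ lies in $\cL_k$, and $\sum_j\|\tilde QV^{1/2}\Pi_j\|_F^2=h^2$. By \eqref{eq:ell} and the Cauchy--Schwarz inequality,
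\[
|\ell(V-\Pi)|\le(a+b\sqrt k)\sum_j\|\tilde QV^{1/2}\Pi_j\|_F\|F_j\|_\op
\le(a+b\sqrt k)\frac{2\tau}{\sqrt k}\,h\le2(a+b\tau)h .
\]
Adding \eqref{eq:head} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Write $N=US^{1/2}$, where $U\in\R^{n\times m}$ is fixed and has orthonormal columns.

\emph{Part (a).} Consider the functions $X\mapsto x^\top Xv/(\E(x^\top Xv)^2)^{1/2}$ for unit $x$ and $v\in\cA$. They belong to the class
\[
\{X\mapsto\mu_{\min}^{-1/2}x^\top Xv:\ \|x\|_2\le1,\ v\in\cA\}.
\]
On this class the $\psi_2$-norm is at most $K$, and the $\psi_2$-distance is at most $K(\|x-x'\|_2+\|v-v'\|_2)$. By (F1), its $\gamma_2$-functional is at most $CK(\sqrt m+w(\cA))$. For large $C_0$, (F2) gives the two-sided bound on $\X(v)^\top\X(v)$, with failure probability at most $e^{-9u^2}$.

Next apply Lemma~\ref{tool:chevet} with $\cT=\cA$ and $\cM=\{Uzx^\top:\|x\|_2=\|z\|_2=1\}$, whose width is at most $2\sqrt m$. With failure probability at most $e^{-9u^2}$, all $v\in\cA$ and all unit $x,z$ satisfy
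\[
|\ip{\X(v)x}{Uz}|\le\frac{CL(w(\cA)+\sqrt m+u)}{\sqrt n}\le\frac14\sqrt{\frac{\mu_{\min}}2}\le\frac14\|\X(v)x\|_2 .
\]
Since $Nx$ lies in the range of $U$, near orthogonality follows.

\emph{Part (b) for $S\succ0$.} Let $\cM_k$ be the normalization of $\{NS^{-1}B^\top:B\in\cL_k\}$. Every $B\in\cL_k$ has the form $sI+P_1P_2^\top$ with $P_1,P_2\in\R^{m\times k}$. Lemma~\ref{tool:poly} therefore gives $w(\cM_k)\le C\sqrt{1+km}$.

Put $x_k=u+\sqrt{km}$. For each $k$, apply Lemma~\ref{tool:chevet} with $\cM_k$ and $x=3x_k$, once to $\cA$ and once to
\[
\cT_k=\{v\in\cB:\|v\|_2\le w(\cB)/x_k\}.
\]
The total failure probability is at most $2\sum_ke^{-9x_k^2}\le4e^{-9u^2}$. On $\cT_k$ the resulting bound is $CLw(\cB)/\sqrt n$. Every $v\in\cB$ is $\max\{1,x_k\|v\|_2/w(\cB)\}$ times an element of $\cT_k$. Thus, for both choices of $\cK$,
\[
|\ip{\X(v)}M|\le\frac{CL}{\sqrt n}\big[w(\cK)+(u+\sqrt{km})\|v\|_2\big]\qquad(v\in\cK,\ M\in\cM_k,\ 0\le k\le m).
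\]
Now $\ip{\X(v)BS^{-1}}N=\ip{\X(v)}{NS^{-1}B^\top}$ and $\|NS^{-1}B^\top\|_F=\|BS^{-1/2}\|_F$. So Lemma~\ref{lem:reduce} applies with
\[
G=\X(v),\qquad Q=I,\qquad a=\frac{CL}{\sqrt n}\big(w(\cK)+u\|v\|_2\big),\qquad b=CL\sqrt{\frac mn}\,\|v\|_2 .
\]
Its conclusion is (b).

\emph{Part (b) for singular $S$.} Apply the previous case to $N_j=U(S+I/j)^{1/2}$ for $j\ge1$. By the reverse Fatou lemma, with probability at least $1-4e^{-9u^2}$, statement (b) holds for infinitely many $N_j$. The inequality defining $\cW$ is strict, so each $W\in\cW$ satisfies it for all large $j$. Both sides of (b) are continuous in $N$, and we pass to the limit.

The total failure probability is at most $6e^{-9u^2}\le e^{-u^2}$. \qed

\section{Proofs for Section~\ref{sec:cov}}

\subsection{Proof of Lemma~\ref{lem:cov}}

Near orthogonality gives $2|\ip{Dx}{Nx}|\le\frac14(\|Dx\|_2^2+\|Nx\|_2^2)$, which is the two-sided bound. If $W$ exists, it follows that $W^{1/2}SW^{1/2}\preceq\frac43I$. Hence $W\in\cW$ and $\|NW^{1/2}\|_\op\le2$. Also $\|(N+D)W^{1/2}\|_\op=1$. The identity
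\[
I-W^{1/2}SW^{1/2}=(NW^{1/2})^\top DW^{1/2}+(DW^{1/2})^\top(N+D)W^{1/2}
\]
now gives $\tau(W)\le3\|DW^{1/2}\|_F$. \qed

\subsection{Proof of Corollary~\ref{cor:cov}}

By Lemma~\ref{lem:design}(a), the matrix $D=\X(\theta^*-\theta)$ is nearly orthogonal to $N$, and
\[
\tfrac12\mu_{\min}e^2I\preceq D^\top D\preceq\tfrac32\mu_{\max}e^2I .
\]
Lemma~\ref{lem:cov} gives the bounds on $\hat\Sigma(\theta)$. Since $\mu_{\max}\le L^2$, it also gives $\tau(W)\le3\sqrt{3/2}\,Le\sqrt{\tr W}\le4Le\sqrt{\tr W}$. The inequality $\hat\Sigma(\theta)\succeq\frac34S$ gives the lower bound on $(\tr W)^{-1/2}$.

For the upper bound we use
\begin{equation}\label{eq:trace}
\frac1{\tr[(S+xI)^{-1}]}\le\xi^2+\frac{x}{\nu(S)}\qquad(x\ge0,\ S+xI\succ0).
\end{equation}
If $S\succ0$, this follows from $S+xI\preceq(1+x/\lambda_{\min}(S))S$. If $S$ is singular, it follows from $\tr[(S+xI)^{-1}]\ge\nu(S)/x$. Taking $x=\mu_{\max}e^2$ gives $1/\tr W\le2(\xi^2+L^2e^2)$. \qed

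\section{Proofs for Section~\ref{sec:main}}

In the proofs of Theorems~\ref{thm:main} and~\ref{thm:plain}, we condition on the noise and work on the event of Lemma~\ref{lem:design}. Write $e_t=\|\theta_t-\theta^*\|_2$. If a procedure stops at an iterate in $\Theta$, that iterate equals $\theta^*$ by Corollary~\ref{cor:cov}. We may therefore assume that $W_t$ exists in each induction step. We use the identities
\begin{equation}\label{eq:G}
\ip{G_t(\theta^*)}v=-\ip{\X(v)W_t}N,\qquad
\ip{G_t(\theta^*+v)-G_t(\theta^*)}v=\|\X(v)W_t^{1/2}\|_F^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $t_*$ be the first $t$ with $r_t\le e_*$, or $\infty$ if there is none. We show by induction that
\[
\theta_t\in\Theta\quad\text{and}\quad e_t\le r_t\qquad\text{for all }t\le t_* .
\]
For $t=0$, this follows from $\hat\Sigma(\theta_0)\succeq\frac38\mu_{\min}e_0^2I$.

Suppose it holds for some $t<t_*$. The function of $r$ in the definition of $e_*$ is nondecreasing, and $r_t>e_*$. By Corollary~\ref{cor:cov},
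\[
r_t^2\tr W_t\ge\tfrac12r_t^2\tr\big[(S+\mu_{\max}r_t^2I)^{-1}\big]\ge\tfrac12\zeta^2 .
\]
Consequently,
\begin{equation}\label{eq:half1}
C_1L\sqrt{\frac{\tr W_t}n}\,\big(\Psi w(\cB)+u\big)=\frac{\mu_{\min}\zeta\sqrt{\tr W_t}}{46}\le\frac{\sqrt2}{46}\,\mu_{\min}r_t\tr W_t\le\frac{\beta_t}2 .
\end{equation}
We may assume that \eqref{eq:n} implies $n\ge(128C_1)^2K^4m$. Then Corollary~\ref{cor:cov} also gives
\begin{equation}\label{eq:half2}
C_1L\sqrt{\frac{m\tr W_t}n}\ \tau(W_t)\le4C_1L^2\sqrt{\frac mn}\ r_t\tr W_t\le\frac{\beta_t}2 .
\end{equation}
Lemma~\ref{lem:design}(b) with $\cK=\cB$, together with homogeneity, \eqref{eq:half1} and \eqref{eq:half2}, yields
\[
|\ip{G_t(\theta^*)}v|\le\gamma_t\|v\|+\beta_t\|v\|_2\qquad(v\in\R^p).
\]
The right side is the support function of the compact convex set $\{g+z:\|g\|_*\le\gamma_t,\ \|z\|_2\le\beta_t\}$. Hence $G_t(\theta^*)$ belongs to this set. Since $e_t\le r_t$, the point $\theta^*$ is feasible in \eqref{eq:relaxed}. Therefore $\theta_{t+1}\in\Theta$.

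Put $v=\theta_{t+1}-\theta^*$. By \eqref{eq:half1}, $\gamma_t\Psi\le\beta_t/2$. Using \eqref{eq:re}, \eqref{eq:G} and the feasibility of both points,
\[
\tfrac12\mu_{\min}\tr(W_t)\,\|v\|_2^2\le2\gamma_t\|v\|+2\beta_t\|v\|_2\le3\beta_t\|v\|_2 .
\]
Thus $e_{t+1}\le\frac38r_t\le r_{t+1}$, which completes the induction.

For $T>t_*$, every step moves by at most $r_t$, whether the program is solved, is infeasible, or the procedure has stopped. Hence
\[
e_T\le r_{t_*}+\sum_{t\ge t_*}r_t=3r_{t_*}\le3e_* .
\]
This proves the first claim.

Finally, \eqref{eq:n} and the additional condition on $n$ give $\zeta^2\mu_{\max}\le\nu(S)/2$. By \eqref{eq:trace}, every $r>\sqrt2\,\zeta\xi$ then satisfies
\[
\frac{\zeta^2}{\tr[(S+\mu_{\max}r^2I)^{-1}]}\le\zeta^2\xi^2+\frac{r^2}2\le r^2 .
\]
So $e_*\le\sqrt2\,\zeta\xi$, and \eqref{eq:oracle} follows. \qed

\subsection{Proof of Corollary~\ref{cor:pop}}

(a) By (F3) and \eqref{eq:n}, we have $\frac14\Sigma_*\preceq S\preceq\frac94\Sigma_*$ with probability at least $1-e^{-u^2}$. On this event, $\xi\le\frac32(\tr\Sigma_*^{-1})^{-1/2}$ and $\nu(S)\ge\nu(\Sigma_*)/9$. Apply \eqref{eq:oracle}.

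(b) If $S\succ0$, the Cauchy--Schwarz inequality applied to $\tr\Sigma_*^{-1}=\ip{S^{-1/2}}{S^{1/2}\Sigma_*^{-1}}$ gives
\[
\xi^2\le\frac{\tr(\Sigma_*^{-1}S\Sigma_*^{-1})}{(\tr\Sigma_*^{-1})^2}.
\]
This is trivial for singular $S$. Hence $\E\xi^2\le1/\tr\Sigma_*^{-1}$. Combine Markov's inequality with \eqref{eq:oracle}, using $\nu(S)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:plain}}

(a) Let $D_t=\X(\theta^*-\theta_t)$. Comparing the objective in \eqref{eq:altmin} at $\theta_{t+1}$ and at $\theta^*$ gives
\begin{equation}\label{eq:basic}
\|D_{t+1}W_t^{1/2}\|_F^2\le2\,|\ip{D_{t+1}W_t}N| .
\end{equation}
Bound the left side by \eqref{eq:re}, and the right side by Lemma~\ref{lem:design}(b) with $\cK=\cA$. With Corollary~\ref{cor:cov}, this gives
\[
e_{t+1}\le\frac{4C_1L}{\mu_{\min}\sqrt n}\Big[\sqrt2\,(w(\cA)+u)(\xi+Le_t)+4L\sqrt m\,e_t\Big]
\le\frac{6C_1L}{\mu_{\min}}\cdot\frac{w(\cA)+u}{\sqrt n}\,\xi+\varrho\,e_t .
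\]
Condition \eqref{eq:n} gives $\varrho\le\frac12$. Iterating proves (a).

(b) We show by induction that $\theta_t\in\Theta$ and $e_t\le r_t+\bar e$. The case $t=0$ is as in Theorem~\ref{thm:main}. Given the claim for $t$, Lemma~\ref{lem:design}(b) and Corollary~\ref{cor:cov} give
\[
\|G_t(\theta^*)\|_*\le C_1L\sqrt{\tr W_t/n}\,\Big(\bar w+4\rho L(r_t+\bar e)\sqrt{m\tr W_t}\Big).
\]
Since $\xi^2\tr W_t\le\frac43$, the condition on $n$ yields
\[
4\rho L\bar e\sqrt{m\tr W_t}\le CK^2\rho\Psi\sqrt{m/n}\ \bar w\le\bar w .
\]
So $\theta^*$ is feasible in \eqref{eq:gds}, and $\theta_{t+1}\in\Theta$. By \eqref{eq:re}, \eqref{eq:G} and Corollary~\ref{cor:cov},
\[
e_{t+1}\le\frac{4\Psi\gamma_t'}{\mu_{\min}\tr W_t}
\le\frac{12C_1L\Psi\bar w}{\mu_{\min}\sqrt n}(\xi+Le_t)+16C_1K^2\Psi\rho\sqrt{\frac mn}\,r_t
\le\frac{\bar e}4+\frac{e_t}8+\frac{r_t}8 .
\]
The last expression is at most $r_{t+1}+\bar e$. \qed

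\section{Proofs for Section~\ref{sec:fixed}}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Multiplying every $X_i$ and $y_i$ by $\Sigma_*^{-1/2}$ leaves the iterates, the oracle, $\|\cdot\|_X$ and the sets $\cC_k$ unchanged. We may therefore assume $\Sigma_*=I$. Then $N=US^{1/2}$ with $U$ uniform and independent of $S$. Since $\cC_0\subset\cC_1$, we have $a_0\le\delta$. The condition on $n$ makes $\delta$ smaller than any prescribed absolute constant.

\emph{Step 1: the good event.} Apply (F3) to $\sqrt nN$. Then condition on $S$ and apply Lemma~\ref{tool:haar} to each set $\cC_kS^{-1/2}$ with $x=3(u+\sqrt k)$, and to $\cC_0(S^{-1/2}-S^{1/2})$ with $x=3u$. These sets are symmetric, and their widths are bounded by the Sudakov--Fernique inequality. With probability at least $1-e^{-u^2}$, we obtain
\begin{align}
\|S^{1/2}-I\|_\op&\le C\delta\le\tfrac12,\label{eq:E1}\\
|\ip M{NS^{-1}}|&\le C(a_0+\delta\sqrt k)&&(M\in\cC_k,\ 0\le k\le m),\label{eq:E2}\\
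|\ip M{N(S^{-1}-I)}|&\le C\delta a_0&&(M\in\cC_0).\label{eq:E3}
\end{align}
The rest of the proof is deterministic.

Let $D=\X(\theta^*-\theta)$ with $\theta\in\Theta$. By \eqref{eq:E1} and \eqref{eq:E2},
\begin{equation}\label{eq:graded}
|\ip{DBS^{-1}}N|\le C(a_0+\delta\sqrt k)\,\|DBS^{-1/2}\|_F\qquad(B\in\cL_k).
\end{equation}
Taking $B=xy^\top S\in\cL_1$ gives $|\ip{Dx}{Ny}|\le C\delta\|Dx\|_2\|Ny\|_2$ for all $x,y$. Thus $D$ is nearly orthogonal to $N$, and
\begin{equation}\label{eq:ND}
\|N^\top D\|_F\le C\delta\|D\|_F .
\end{equation}

\emph{Step 2: one iteration.} Put $D_t=\X(\theta^*-\theta_t)$ and $H_t=S+D_t^\top D_t$. By Lemma~\ref{lem:cov}, the weight $W_t$ exists and lies in $\cW$, with
\[
\tfrac45H_t^{-1}\preceq W_t\preceq\tfrac43H_t^{-1},\qquad\tau(W_t)\le3\|D_tW_t^{1/2}\|_F .
\]
By \eqref{eq:graded}, Lemma~\ref{lem:reduce} applies with $G=Q=D_{t+1}$. Combining it with \eqref{eq:basic}, which holds for any design, gives
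\[
\|D_{t+1}W_t^{1/2}\|_F\le C\big(a_0+\delta\|D_tW_t^{1/2}\|_F\big).
\]
Define $\psi_t=\tr(D_t^\top D_tH_t^{-1})$ and $\psi_t'=\tr(D_{t+1}^\top D_{t+1}H_t^{-1})$. Then
\begin{equation}\label{eq:psi}
\psi_t'\le C_2(a_0^2+\delta^2\psi_t),\qquad\text{where we may assume }C_2a_0^2\le C_2\delta^2\le\tfrac18 .
\end{equation}

\emph{Step 3: global convergence.} Inequality \eqref{eq:psi} is a contraction in a norm that changes with $t$. To iterate it, we use the potential
\[
\Phi_t=\log\det H_t-\log\det S\ge0 .
\]
Concavity of $\log\det$ gives $\Phi_{t+1}\le\Phi_t+\psi_t'-\psi_t$. Let $\epsilon_t=\|D_tS^{-1/2}\|_F$. Since $S\preceq H_t\preceq(1+\epsilon_t^2)S$,
\[
\frac{\epsilon_t^2}{1+\epsilon_t^2}\le\psi_t\le\epsilon_t^2,\qquad\epsilon_{t+1}^2\le(1+\epsilon_t^2)\,\psi_t' .
\]

If $\epsilon_t>1$, then $\psi_t\ge\frac12$, and \eqref{eq:psi} gives
\[
\Phi_{t+1}\le\Phi_t+\tfrac18-\tfrac78\psi_t\le\Phi_t-\tfrac14 .
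\]
By the arithmetic--geometric mean inequality and \eqref{eq:E1}, $\Phi_0\le m\log(1+\epsilon_0^2/m)\le t_0/4$. As the potential is nonnegative, $\epsilon_t\le1$ for some $t\le t_0$.

Whenever $\epsilon_t\le1$, we have $\epsilon_{t+1}^2\le2C_2a_0^2+\epsilon_t^2/4\le1$. Therefore $\epsilon_T^2\le3C_2a_0^2+4^{-(T-t_0)}$ for all $T\ge t_0$. Since $\|\theta_T-\theta^*\|_X=\|D_T\|_F\le\frac32\epsilon_T$, part (a) follows.

\emph{Step 4: comparison with the oracle.} Let $t\ge t_0+\log_2n$. By (a), $\|D_t\|_F$ and $\|D_{t+1}\|_F$ are at most $Ca_0$. Hence $\|\hat\Sigma(\theta_t)-S\|_F\le Ca_0$. Both $W_t$ and $S^{-1}$ have operator norm at most $16/3$, so
\[
\|W_t-S^{-1}\|_F\le Ca_0,\qquad\|W_t-I\|_\op\le C\delta .
\]
Put $E=(N+D_{t+1})(W_t-I)$. For $M\in\cC_0$,
\[
\ip EM=\ip{N(S^{-1}-I)}M+\ip{W_t-S^{-1}}{N^\top M}+\ip{D_{t+1}(W_t-I)}M .
\]
By \eqref{eq:E3}, \eqref{eq:ND} and the preceding bounds, $|\ip EM|\le C\delta a_0$.

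Let $D_\orc=\X(\theta^*-\theta_\orc)$. By \eqref{eq:E2} and \eqref{eq:E3}, we have $|\ip MN|\le Ca_0$ on $\cC_0$. The oracle version of \eqref{eq:basic} then gives $\|D_\orc\|_F\le Ca_0$. Since $\Theta$ is convex, the two optimality conditions are
\[
\ip{(N+D_{t+1})W_t}{D_\orc-D_{t+1}}\ge0,\qquad\ip{N+D_\orc}{D_{t+1}-D_\orc}\ge0 .
\]
Adding them gives
\[
\|D_\orc-D_{t+1}\|_F^2\le\ip E{D_\orc-D_{t+1}}\le C\delta a_0\big(\|D_\orc\|_F+\|D_{t+1}\|_F\big)\le C\delta a_0^2 .
\]
If $\Theta$ is a subspace, then $D_\orc-D_{t+1}$ is zero or a multiple of an element of $\cC_0$. The inner product is then at most $C\delta a_0\|D_\orc-D_{t+1}\|_F$. This proves (b). \qed

\subsection{Proof of Corollary~\ref{cor:alg}}

Let $f_1,\dots,f_J$ be the maps whose images cover $\Theta$. The set $\cC_k$ lies in the union of the normalized images of the maps
\[
(z,s,P_1,P_2)\longmapsto\X\big(f_j(z)-\theta^*\big)\,\Sigma_*^{-1/2}\,(sI+P_1P_2^\top),\qquad P_1,P_2\in\R^{m\times k}.
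\]
These have degree at most four in $q+1+2km$ variables. Lemma~\ref{tool:poly} gives $w(\cC_k)\le C\sqrt{d+km}$, whatever their coefficients are. The bounds on $w_0$ and $w_1$ follow, and Theorem~\ref{thm:fixed}(a) gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Give covariates only to the first response, and collect them in a matrix $\bar X\in\R^{n\times d}$ with $\bar X^\top\bar X=nI$. Let the other responses form a standard Gaussian matrix $Y\in\R^{n\times(m-1)}$. For $b\in\R^{m-1}$, let the vector of first responses be
\[
\bar X\theta^*+Yb+g,
\]
with $g$ an independent standard Gaussian vector. This is an instance of \eqref{eq:model} with Gaussian noise and $(\Sigma_*^{-1})_{11}=1$. Hence $\|v\|_X=\|v\|_2$ for every $b$.

Draw $(\theta^*,b)$ from $\mathcal N(0,\sigma^2I)$. The matrix $[\bar X,Y]$ has $m+d-1>n$ columns, and $Y$ has full column rank almost surely. So $[\bar X,Y]$ has a unit null vector $(v,b')$ with $v\ne0$. Given $Y$, the component of $(\theta^*,b)$ along this vector is $\mathcal N(0,\sigma^2)$, independently of the orthogonal component and the data. Therefore
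\[
\mathbb P\big(\|\hat\theta-\theta^*\|_2\le R\mid Y\big)\le\min\Big\{1,\frac{R}{\sigma\|v\|_2}\Big\}.
\]
Letting $\sigma\to\infty$ and using dominated convergence proves the claim. \qed

\end{document}
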